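# Covariance bounds and the size of branch-and-bound trees for optimal experimental designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the mixed-integer linear program (MILP) of Harman and Rosa for optimal exact designs can gain from better covariance bounds and better branching. We consider replication-free designs with $N$ trials on a uniform grid of $n$ points, a nonvanishing Lipschitz regression function, and linear criteria such as $A$- and $I$-optimality.

If the bounds have a fixed relative margin, as the original ones do, every branch-and-bound tree has at least $\binom nN^{1-o(1)}$ leaves as $N,\,n/N\to\infty$, even with branching on general integer disjunctions. An exponential lower bound persists after any fixed number of rounds of split cuts.

For regular one-factor models, including polynomial regression of degree at least two, we determine the effect of every relative accuracy $\varepsilon\in(0,1]$ of the bounds. When $N$ and $n/N$ are large, the logarithm of the smallest tree size is of order $N\log(1+\varepsilon n^2/N^2)$, up to an additive $O(\log N)$. In contrast, the conic relaxation has trees of size polynomial in $N$. We also construct bounds of relative width $O(1/N)$. In these models, they reduce the smallest MILP tree from exponential to polynomial size when $n$ is a large fixed multiple of $N$.

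## 1. Introduction

An optimal exact design selects a given number of trials so that the parameters of a regression model are estimated as precisely as possible (e.g., Pukelsheim, 2006). Heuristics often find such a design, but a proof of its optimality usually requires branch and bound. Most methods of this kind use the convex relaxation in which trials may be fractional. Examples are the mixed-integer second-order cone program (MISOCP) of Sagnol and Harman (2015) and the algorithms of Ahipaşaoğlu (2021) and Hendrych et al. (2023).

Harman and Rosa (2023) instead linearize the equation between the information matrix and the covariance matrix, using the inequalities of McCormick (1976). Their MILP needs *covariance bounds*, that is, intervals containing the entries of the optimal covariance matrix. They pose the construction of better bounds as a research problem. They also suggest that progress in solvers could make the MILP faster than the MISOCP.

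In this paper, we determine what better bounds and better branching can achieve for linear criteria on grids. With the original bounds, the best branching strategy on a fine grid is asymptotically no better than complete enumeration, on the logarithmic scale (Theorem 1). For regular one-factor models, we give matching lower and upper bounds in terms of the accuracy of the covariance bounds (Theorems 2 and 3). We then construct covariance bounds that shrink as the efficiency of a known design approaches one (Theorem 4).

Lower bounds for trees with general disjunctions were proved by Dadush and Tiwari (2020), Dey et al. (2021b) and Gläser and Pfetsch (2023) for combinatorial problems. In experimental design, Li (2025) bounds the gaps of several convex relaxations. We are not aware of an earlier analysis of tree sizes for the covariance MILP. Our results apply to standard models, including the quadratic regression on which the MILP was tested.

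The key observation is that covariance bounds with margin $\varepsilon$ allow the relaxation to overstate the information in every fractional trial by a factor $1+\Theta(\varepsilon)$. The midpoint of two efficient but different designs then appears better than the optimum, so the tree must separate them.

Several of our tools are known. Counting points with forbidden midpoints is used by Dey et al. (2021b) and is related to the hiding sets of Kaibel and Weltge (2015). Our parity argument for split cuts follows Cornuéjols and Li (2002). Tree sizes are bounded through reduced costs by Dey et al. (2021a). Approximate designs have been used to localize the optimal information matrix for $D$-optimality by Harman and Pronzato (2007) and Harman and Rosa (2025).

The rest of this section fixes the setting. Section 2 defines the relaxation and its trees, Section 3 bounds the tree sizes, and Section 4 gives the new covariance bounds. Section 5 treats quadratic regression, and Section 6 contains a discussion. Longer proofs are in the Appendix.

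### 1.1. Notation

A prime denotes transposition, $e_j$ is a unit vector, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\preceq$ is the Loewner order. The sign $\le$ between matrices is meant entrywise, and $\log_+x=\max(0,\log x)$.

The symbols $c$ and $C$ denote sufficiently small and sufficiently large positive constants, which may change between occurrences. They depend only on the regression function and the criterion.

### 1.2. Optimal designs

Let $x_1,\dots,x_n$ be the uniform grid in $[-1,1]^p$ with $n^{1/p}$ levels per factor. Let $f:[-1,1]^p\to\mathbb R^m$, $m\ge2$, be Lipschitz and nowhere zero, with values spanning $\mathbb R^m$. Put $A(x)=f(x)f(x)'$ and $A_i=A(x_i)$. We assume throughout that $N\ge m$ and $n\ge CN$.

A *design* is an integer point of
$$W=\Big\{d\in[0,1]^n:\sum_i d_i=N\Big\}.$$
For a nonnegative $u\in\mathbb R^n$, let
$$M(u)=\sum_iu_iA_i,\qquad \Phi(u)=\operatorname{tr}\big(GM(u)^{-1}\big),$$
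with $\Phi(u)=\infty$ if $M(u)$ is singular. The positive definite matrix $G$ may depend on $n$, provided that it has a positive definite limit $G_\infty$. This covers $A$-optimality ($G=I$) and $I$-optimality ($G=n^{-1}\sum_iA_i$).

Let $d^*$ be an optimal design, and write $\Phi^*=\Phi(d^*)$, $M^*=M(d^*)$ and $\Sigma^*=(M^*)^{-1}$. Placing at least $\lfloor N/m\rfloor$ trials near each of $m$ points with independent regressors shows that $\Phi^*\le C/N$. Hence
$$cNI\preceq M^*\preceq CNI. \tag{1}$$

For $b\in W$ with nonsingular $M(b)$, define the sensitivity function
$$\psi_b(x)=N^2f(x)'M(b)^{-1}GM(b)^{-1}f(x).$$
If $M(u)$ is nonsingular and $H=M(u)-M(b)$, then
$$
\begin{aligned}
N^2\big(\Phi(u)-\Phi(b)\big)&=-\sum_i(u_i-b_i)\psi_b(x_i)+R,\\
R&=N^2\operatorname{tr}\big(GM(b)^{-1}HM(u)^{-1}HM(b)^{-1}\big).
\end{aligned}\tag{2}
$$
We always have $R\ge0$. If $M(b),M(u)\succeq cNI$, then also $R\le C\|H\|^2/N$.

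## 2. MILP formulation and its trees

Let $L$ and $U$ be the matrices of lower and upper covariance bounds. The linear relaxation of the MILP of Harman and Rosa (2023) minimizes $\operatorname{tr}(G\Sigma)$ over the set $P$ of tuples $(d,\Sigma,Z_1,\dots,Z_n)$ with $d\in W$, $\Sigma$ symmetric, and
$$\sum_iA_iZ_i=I,\qquad d_iL\le Z_i\le d_iU,\qquad (1-d_i)L\le\Sigma-Z_i\le(1-d_i)U. \tag{3}$$
At a design, (3) forces $Z_i=d_i\Sigma$ and $\Sigma=M(d)^{-1}$. Our results hold whether or not the $Z_i$ are required to be symmetric.

By (1), the natural unit for covariances is $1/N$. We say that the bounds have

- **margin at least $\varepsilon$** if some optimal design satisfies $L_{jk}+\varepsilon/N\le\Sigma^*_{jk}\le U_{jk}-\varepsilon/N$ for all $j,k$;
- **width at most $\varepsilon$** if some optimal design satisfies $L\le\Sigma^*\le U$, and $U_{jk}-L_{jk}\le\varepsilon/N$ for all $j,k$.

The intervals $\Sigma^*_{jk}\pm\varepsilon/N$ have margin $\varepsilon$ and width $2\varepsilon$.

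The strongest bounds in Sections 3.1 and 3.2 of Harman and Rosa (2023) are the extrema of $\Sigma_{jk}$ over $\{\Sigma\succeq0:\operatorname{tr}(G\Sigma)\le\alpha\}$, where $\alpha\ge\Phi^*$ is the value of a known design. We call these the *original bounds*.

**Lemma 1.** *The original bounds have margin at least $c$, even if $\alpha=\Phi^*$.*

*Proof.* For $j\ne k$, let $H=e_je_k'+e_ke_j'-2(G_{jk}/G_{jj})e_je_j'$. For $j=k$, let $H=e_je_j'-(G_{jj}/G_{ll})e_le_l'$ with $l\ne j$. In both cases $H_{jk}=1$ and $\operatorname{tr}(GH)=0$. By (1), both matrices $\Sigma^*\pm(c/N)H$ belong to the above set. ∎

A *tree* has the region $W$ at its root. Each inner node divides its region by a disjunction
$$\pi'd\le\pi_0\quad\text{or}\quad\pi'd\ge\pi_0+1,\qquad \pi\in\mathbb Z^n,\ \pi_0\in\mathbb Z. \tag{4}$$
Let $T$ be the least number of leaves of a tree such that $\operatorname{tr}(G\Sigma)\ge\Phi^*$ at every point of $P$ whose $d$ lies in a leaf region. Every completed branch-and-bound run on $P$ produces such a tree, regardless of its branching rule, node order and heuristics. Branching successively on all variables that are not yet constant gives $T\le\binom nN$.

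We use two variants of $T$:

- $T_{\rm con}$ is defined by requiring $\Phi(d)\ge\Phi^*$ on all leaf regions. It corresponds to the relaxation used by the MISOCP.
- $T_k$ is defined by replacing $P$ with its $k$th split closure $P^{(k)}$. Here $P^{(0)}=P$, and $P^{(k+1)}$ is the intersection, over all disjunctions (4), of the convex hulls of the points of $P^{(k)}$ that satisfy the disjunction. Thus, $T_k$ allows $k$ rounds of all split cuts at no cost.

## 3. Covariance bounds and tree size

The following two lemmas describe the error of the relaxation from opposite sides.

**Lemma 2.** *There is a constant $c_0>0$ with the following property. Let the bounds have margin at least $\varepsilon\in(0,1]$ around $\Sigma^*$. Let $\mathcal F$ be a family of designs, any two of which differ in at least $D>0$ coordinates. If $\|M(a)-M^*\|\le c_0\varepsilon D$ for all $a\in\mathcal F$, then $T\ge|\mathcal F|$.*

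**Lemma 3.** *Let the bounds have width at most $\varepsilon\le c$, and put $\theta=C\varepsilon$. Every point of $P$ with $\operatorname{tr}(G\Sigma)<\Phi^*$ satisfies*
$$N^2\big(\Phi(d)-\Phi^*\big)<\theta\sum_id_i(1-d_i). \tag{5}$$

### 3.1. General models

**Theorem 1 (Complete enumeration).** *Let the bounds have margin at least $\varepsilon\in(0,1]$.*

*(a) For every $D\in\{1,\dots,N\}$,*
$$T\ge2^{-N}\Big\lfloor c\Big(\frac{\varepsilon D}N\Big)^p\frac nN\Big\rfloor^{N-D+1}.$$

*(b) For every integer $k\ge0$ with $c^{k+1}\varepsilon N\ge1$,*
$$T_k\ge2^{-N}\Big\lfloor(c^{k+1}\varepsilon)^p\frac nN\Big\rfloor^{cN}.$$

Suppose that $\varepsilon$ is fixed, as it is for the original bounds. For fixed $N$, the choice $D=1$ shows that $T$ is at least a fixed positive fraction of $\binom nN$ as $n\to\infty$.

If $N\to\infty$ and $n/N\to\infty$, then $\log\binom nN\sim N\log(n/N)$. Taking $D=\lceil\gamma N\rceil$ with $\gamma$ arbitrarily small in (a), and using (b), we obtain
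$$T=\binom nN^{1-o(1)},\qquad T_k\ge\binom nN^{c-o(1)}\quad\text{for each fixed }k.$$

### 3.2. One-factor models

Now let $p=1$. Consider the minimization of $\operatorname{tr}(G_\infty M_\xi^{-1})$, where $M_\xi=\int A\,d\xi$, over probability measures $\xi$ on $[-1,1]$. For an optimal $\xi$, let
$$\psi(x)=f(x)'M_\xi^{-1}G_\infty M_\xi^{-1}f(x),\qquad \mu=\operatorname{tr}(G_\infty M_\xi^{-1}).$$
The equivalence theorem states that $\psi\le\mu$, with equality on the support of $\xi$ (Pukelsheim, 2006).

We call the model *regular* if $f$ is twice continuously differentiable and the following conditions hold.

1. The optimal $\xi$ is unique and has finitely many support points $\bar x_1,\dots,\bar x_q$, with weights $\omega_1,\dots,\omega_q$. At least one of them is interior.
2. The function $\psi$ attains $\mu$ only at these points. Its second derivative is negative at the interior ones, and its first derivative is nonzero at those that are endpoints.

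Polynomial regression of degree $m-1\ge2$ is regular for every $G_\infty$. Indeed, $\mu-\psi$ has degree exactly $2m-2$, is nonnegative on $[-1,1]$, and has at least $m$ zeros there. It must therefore have simple zeros at $\pm1$, exactly $m-2$ interior double zeros, and no others. The matrix $M_\xi$ is unique by strict convexity, and it determines the weights at these $q=m$ points.

**Theorem 2 (Order of the tree size).** *Consider a regular model with $N\ge C$ and $n\ge CN$. Let $0<\varepsilon\le1$ and $z=\varepsilon n^2/N^2$.*

*(a) If the bounds have margin at least $\varepsilon$, then $T\ge c(1+z)^{cN}$.*

*(b) If the bounds have width at most $\varepsilon$, then $T\le CN^{q-1}(1+z)^{CN}$.*

*(c) $T_{\rm con}\le CN^{q-1}$.*

For large $z$, the constant in the exponent can also be determined. It depends on the model only through the mass $\omega=\xi(\{-1,1\})<1$.

**Theorem 3 (Leading constant).** *For a regular model, consider a sequence of problems with $N\to\infty$, $\varepsilon\in(0,1]$ and $\varepsilon n^2/N^2\to\infty$. Put*
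$$\Lambda=N\Big[\omega\log_+\frac{\varepsilon n}N+(1-\omega)\log\frac{\sqrt\varepsilon\,n}N\Big].$$
*Bounds with margin at least $\varepsilon$ give $\log T\ge(1-o(1))\Lambda$. Bounds with width $O(\varepsilon)$ give $\log T\le(1+o(1))\Lambda$.*

## 4. Improved covariance bounds

For linear criteria, the Type I bounds of Harman and Rosa (2023) are intervals centered at zero with radii $\alpha[(G^{-1})_{jj}(G^{-1})_{kk}]^{1/2}$. Solving one convex problem provides better centers and smaller radii.

**Theorem 4 (Efficiency-based bounds).** *Let $w$ minimize $\Phi$ over $W$, let $\Phi^*\le\alpha<\infty$, and put $\mathrm{eff}=\Phi(w)/\alpha$. Every optimal design satisfies*
$$\big|\Sigma^*_{jk}-(M(w)^{-1})_{jk}\big|\le\sqrt{1-\mathrm{eff}}\;\alpha\,\big[(G^{-1})_{jj}(G^{-1})_{kk}\big]^{1/2}. \tag{6}$$
*Suppose further that $N\ge C$, that $w$ is a vertex of the polytope of minimizers, and that $\alpha$ is the value of any design obtained by rounding the fractional coordinates of $w$. Then the bounds (6) have width at most $C/N$.*

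Inequality (6) does not use the grid and holds for arbitrary regressors.

For general bounded regressors, the order $1/N$ is optimal among bounds valid for all optimal designs. To see this, take $A$-optimality, an odd $N\ge3$, and $N$ copies of each of $e_1,e_2\in\mathbb R^2$. Both values $\Sigma^*_{11}=2/(N\pm1)$ occur, so the width exceeds $4/N$.

In a regular model, Theorems 2 and 4 give
$$T\le CN^{q-1}\exp(Cn^2/N^2).$$
If $n$ is a large fixed multiple of $N$, this is polynomial, whereas the original bounds give $T\ge ce^{cN}$. In this regime, Theorem 2 also identifies the threshold: the intervals $\Sigma^*_{jk}\pm\varepsilon/N$ admit polynomial trees if and only if $\varepsilon=O((\log N)/N)$.

## 5. Quadratic regression

Let $f(x)=(1,x,x^2)'$. The $A$-optimal approximate design has weights $1/4,1/2,1/4$ at $-1,0,1$, so $q=3$ and $\omega=1/2$. For $n=N^2$ and $N\to\infty$, the theorems give the following sizes.

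| Method | Least number of leaves |
|---|---|
| Complete enumeration | $N^{(1+o(1))N}$ |
| MILP, original bounds | $N^{(1+o(1))N}$ |
| MILP, margin and width of order $N^{-1/2}$ | $N^{(5/8+o(1))N}$ |
| MILP, margin and width of order $N^{-1}$ | $N^{(1/4+o(1))N}$ |
| MILP, margin and width of order $N^{-2}$ | $e^{\Theta(N)}$ |
| MILP, width $O(N^{-3})$ | $O(N^2)$ |
| MISOCP | $O(N^2)$ |

For this model with $N=9$, Harman and Rosa (2023) report about 24 seconds for the MILP and 0.3 seconds for the MISOCP. Our estimates do not predict running times at that size, but they show that the two relaxations differ greatly as the problem grows.

## 6. Discussion

The results have three consequences for the covariance MILP.

1. With the original bounds on fine grids, better branching cannot improve the exponent of complete enumeration. A fixed number of rounds of split cuts leaves the tree exponential.
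2. In regular models with $n$ a large fixed multiple of $N$, the bounds (6) remove this obstacle.
3. In regular models with a large fixed $N$, a tree size independent of $n$ requires margin $O(n^{-2})$. The MISOCP attains such a size without covariance bounds.

The upper bounds show that small trees exist. These trees branch on sums of variables, and a solver need not find them. The lower bounds concern formulation (3) with a positive margin in every entry. They do not cover unlimited cutting, bounds recomputed within the tree, or added tangent inequalities of $\Phi$. We have not treated $G$- and $MV$-optimality.

## Appendix A. Proofs

We use the standard greedy construction of codes. For integers $Q\ge1$ and $1\le D\le r$, at most $2^rQ^{D-1}$ words of $\{1,\dots,Q\}^r$ differ from a given word in fewer than $D$ positions. Hence there are at least
$$2^{-r}Q^{r-D+1} \tag{7}$$
words that pairwise differ in at least $D$ positions.

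### Proof of Lemma 2

Call $(d,\Sigma,Z_1,\dots,Z_n)$ a *state* if $d\in W\cap\{0,\frac12,1\}^n$, all the matrices are symmetric, $\sum_iA_iZ_i=I$, and $Z_i=d_i\Sigma$ whenever $d_i$ is an integer. Its *deviation* is the largest of the numbers $N\|\Sigma-\Sigma^*\|$ and $N\|2Z_i-\Sigma^*\|$ with $d_i=\frac12$.

A state with deviation at most $\varepsilon/3$ belongs to $P$. Indeed, $\Sigma$ lies between $L$ and $U$, and so do $2Z_i$ and $2\Sigma-2Z_i$ for each fractional $d_i$.

**Claim.** *Let $0<\eta\le1$. Let designs $a,b$ differ exactly on a nonempty set $J$, and let $M(a)$ and $M(b)$ be within $3c_0\eta|J|$ of $M^*$. Then there is a state with $d=(a+b)/2$, deviation at most $\eta$, and $\operatorname{tr}(G\Sigma)<\Phi^*$.*

Put $t=\sqrt{c_0}\,\eta$. Let $u_i=(1+t)/2$ on $J$ and $u_i=d_i$ elsewhere. Then
$$\|M(u)-M^*\|\le Ct|J|,\qquad |J|\le2N.$$
For small $c_0$, (1) shows that $\Sigma=M(u)^{-1}$ and $Z_i=u_i\Sigma$ define a state with deviation at most $Ct\le\eta$.

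Since $f$ does not vanish, (1) also gives $\psi_{d^*}\ge c$. Apply (2) at $d^*$, and split $u-d^*$ into $d-d^*$ and $u-d$. This yields
$$N^2\big(\Phi(u)-\Phi^*\big)\le Cc_0\eta|J|-ct|J|+Ct^2|J|\le\eta|J|\big(Cc_0-c\sqrt{c_0}\big).$$
The right side is negative for small $c_0$, which proves the claim.

Every design lies in some leaf region, and these regions are convex. By the claim with $\eta=\varepsilon/3$, no leaf region contains two members of $\mathcal F$. ∎

### Proof of Lemma 3

Let $\Delta_i=Z_i-d_i\Sigma=(1-d_i)Z_i-d_i(\Sigma-Z_i)$. By (3), each entry of $\Delta_i$ has absolute value at most $d_i(1-d_i)\varepsilon/N$. With $\tau=\sum_id_i(1-d_i)\le N$, we obtain
$$M(d)\Sigma=I-E,\qquad E=\sum_iA_i\Delta_i,\qquad\|E\|\le C\varepsilon\tau/N.$$
For small $\varepsilon$, the matrix $M(d)$ is therefore nonsingular. Since $\|GM(d)^{-1}\|\le C\Phi(d)$,
$$\Phi^*>\operatorname{tr}(G\Sigma)\ge(1-C\varepsilon\tau/N)\,\Phi(d).$$
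Together with $\Phi^*\le C/N$, this gives (5). ∎

### Proof of Theorem 1

For $0<\delta\le1$, put $Q=\lfloor c\delta^pn/N\rfloor$. We may assume that $Q\ge1$. Partition $[-1,1]^p$ into cubes with sides between $\delta/2$ and $\delta$. Each cube contains at least $QN$ grid points.

Assign to every trial of $d^*$ a list of $Q$ grid points from its cube, with all lists disjoint. Each word in $\{1,\dots,Q\}^N$ then specifies a design $a$ with $\|M(a)-M^*\|\le C\delta N$. Words at distance $D$ specify designs that differ in $2D$ coordinates.

**(a)** Take $\delta=c\varepsilon D/N$, and apply (7) and Lemma 2.

**(b)** Take $D=\lceil(1-\gamma)N\rceil$ for a small constant $\gamma$, and let $\delta\le c$. By (7), there is a code with at least $2^{-N}Q^{\gamma N}$ words. Let $a,b$ be two of its designs, differing on $J$.

All but at most $\gamma N$ trials of $a$ lie in $J$, so $\sum_{i\in J}A_i\succeq cNI$. The assumption on $k$ makes $(2k+3)/N$ small. Hence such an inequality also holds after any $2k+3$ indices are deleted from $J$.

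*Splitting a state.* Consider a state with deviation at most $\eta\le1$ whose fractional coordinates form a set $F\subseteq J$ with $|J\setminus F|\le2k$. Let $\pi\in\mathbb Z^n$ satisfy $\pi'd\notin\mathbb Z$. We show that the state is the average of four states, each with two fewer fractional coordinates, an integer value of $\pi'd$, and deviation at most $C_1(\eta+1/N)$. Here $C_1\ge1$ is a constant.

The size of $F$ is even and at least four, and an odd number of the $\pi_i$, $i\in F$, are odd. We can therefore choose distinct $j,l_1,l_2\in F$ such that $\pi_j-\pi_{l_1}$ and $\pi_j-\pi_{l_2}$ are odd. For $s\in\{1,2\}$ and both signs, let
$$d^{s,\pm}=d\pm\tfrac12(e_j-e_{l_s}),\qquad\Sigma^+=2Z_j,\qquad\Sigma^-=2\Sigma-2Z_j.$$
Each $\pi'd^{s,\pm}$ is an integer. With $F_0=F\setminus\{j,l_1,l_2\}$, define
$$Z_i^{s,\pm}=\begin{cases}d_i^{s,\pm}\Sigma^\pm&\text{if }d_i^{s,\pm}\in\{0,1\},\\ 2Z_i-\Sigma^-/2&\text{if }i=l_{3-s},\\ Z_i&\text{if }i\in F_0.\end{cases}$$
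The four tuples average to the given state. They have deviation at most $5\eta$ and satisfy all conditions for a state except possibly the matrix equation.

Their residuals $E=I-\sum_iA_iZ_i^{s,\pm}$ average to zero. At most $N$ of the matrices $Z_i$ have changed by at most $2\eta/N$, three more have changed by at most $C/N$, and the others are unchanged. Thus $\|E\|\le C(\eta+1/N)$.

To remove a residual, put $Y=(\sum_{i\in F_0}A_i)^{-1}E$ and $\Pi_i=A_i/\operatorname{tr}A_i$. For each $i\in F_0$, add to $Z_i^{s,\pm}$ the matrix
$$X_i=\Pi_iY+Y'\Pi_i-\Pi_iY\Pi_i.$$
Since $\Pi_i$ is an orthogonal projection of rank one, $X_i$ is symmetric and $A_iX_i=A_iY$. The matrix equation is therefore restored. Moreover, $\|X_i\|\le C\|E\|/N$. The corrections are linear in $E$, so they do not change the average. This completes the splitting.

*Induction on the rounds.* Put $\eta_r=(\varepsilon/3)(2C_1)^{-r}$. The assumption on $k$ gives $\eta_k\ge1/N$. We claim that, for $0\le r\le k$, a state belongs to $P^{(r)}$ whenever its deviation is at most $\eta_r$ and its fractional set $F\subseteq J$ satisfies $|J\setminus F|\le2(k-r)$.

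For $r=0$, this was shown in the proof of Lemma 2. A state satisfying the conditions for $r+1$ lies in $P^{(r)}$ by induction. Given a disjunction (4), either the state satisfies it, or it is the average of four states that do. Those states have deviation at most $2C_1\eta_{r+1}=\eta_r$ and lie in $P^{(r)}$ by induction. Hence the state lies in $P^{(r+1)}$.

Finally, take $\delta=c\eta_k$. The claim in the proof of Lemma 2 gives a point of $P^{(k)}$ with $d=(a+b)/2$ and objective value below $\Phi^*$. The designs of the code must therefore lie in different leaves. ∎

### The structure of optimal designs

For the proofs of Theorems 2 and 3, assume that the model is regular, and let $h=2/(n-1)$ be the grid step. Divide $[-1,1]$ into $q$ *cells* at the midpoints between consecutive support points. We call a cell an interior or an endpoint cell according to its support point. The *counts* $\nu_1,\dots,\nu_q$ of $d\in W$ are its sums over the cells.

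We argue along an arbitrary sequence with $N\to\infty$ and $n/N\to\infty$. The constants do not depend on the sequence, so the resulting inequalities hold for all sufficiently large $N$ and $n/N$.

Call $d\in W$ *near-optimal* if $N\Phi(d)\le\mu+o(1)$. By compactness and uniqueness, the measure $d/N$ then converges weakly to $\xi$. In particular, $M(d)/N\to M_\xi$, $\nu_l/N\to\omega_l$, and $\psi_d\to\psi$ uniformly together with two derivatives.

Conversely, if integer counts satisfy $\nu_l/N\to\omega_l$, the design that uses the $\nu_l$ grid points nearest to each $\bar x_l$ is near-optimal. Hence $d^*$ is near-optimal.

**Lemma 4.** *Let $b$ be a near-optimal design that minimizes $\Phi$ among the designs with its counts.*

*(i) In each cell, the trials of $b$ lie within $o(1)$ of $\bar x_l$ and fill a block of consecutive grid points with at most one vacancy. In an endpoint cell, the block contains the endpoint and has no vacancy.*

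*(ii) There are numbers $\lambda_l$ such that $g_i=(1-2b_i)(\lambda_l-\psi_b(x_i))$, for $x_i$ in cell $l$, satisfy*
$$\Gamma:=\sum_i\max(0,-g_i)\le CN/n^2.$$
*For every $v\ge0$, each cell has at most $C+C\min(vn^2/N,\,n\sqrt v)$ points with $g_i\le v$. An endpoint cell has at most $C+Cvn$ such points.*

*Proof.* If a design $a$ arises from $b$ by moving one or two trials within a cell, then (2) gives
$$\sum_i(a_i-b_i)\psi_b(x_i)\le C\|M(a)-M(b)\|^2/N. \tag{8}$$
There is a vacant grid point within $(N+1)h=o(1)$ of $\bar x_l$. Moving a trial $x$ of that cell to this point shows that $\psi_b(x)\ge\mu-o(1)$. Therefore $x=\bar x_l+o(1)$.

Fix a neighborhood $V_l$ of $\bar x_l$ within its cell. Choose it so that $\psi_b$ increases towards the endpoint with slope at least $c$ in the endpoint case, and $-C\le\psi_b''\le-c$ in the interior case. We will take $\lambda_l$ to be the value of $\psi_b$ at a trial. Then $g_i\ge c$ on the part of the cell outside $V_l$.

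*Endpoint cells.* Moving a trial one step towards the endpoint would give $ch\le Ch^2/N$ in (8), which is false. This proves (i). Let $\lambda_l=\psi_b(y)$, where $y$ is the trial farthest from the endpoint. Then $g_i\ge c|x_i-y|$ throughout the cell. Thus at most $C+C\min(vn,n)$ points have $g_i\le v$, which implies both counting bounds.

*Interior cells.* Let $x_-<x_+$ be the extreme trials, and suppose that there are at least two vacancies between them. Let $x$ be the trial just before the first vacancy and $y$ the trial just after the last. Move them to $x+h$ and $y-h$. For every twice continuously differentiable $\varphi$,
$$\varphi(x+h)+\varphi(y-h)-\varphi(x)-\varphi(y)=-\int_0^h\!\!\int_{x+s}^{y-h+s}\varphi''(t)\,dt\,ds.$$
Apply this to $\psi_b$ and to the entries of $A$. With $\beta=h(y-x-h)\in(0,4]$, inequality (8) gives $c\beta\le C\beta^2/N$, a contradiction. This proves (i), and it follows that $cNh\le x_+-x_-\le Nh$.

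Put $\lambda_l=\psi_b(x_-)$, and let $\sigma$ be the slope of the chord of $\psi_b$ between $x_-$ and $x_+$. The error formula for linear interpolation gives
$$\psi_b(x)-\lambda_l=(x-x_-)\big[\sigma+\kappa(x)(x_+-x)\big],\qquad c\le\kappa(x)\le C,\quad x\in V_l.$$
By (8), the move from $x_-$ to $x_++h$ yields $\sigma\le Ch$. The move from $x_+$ to $x_--h$ similarly yields $\sigma\ge-Ch$. Consequently, at every point of the cell other than the vacancy,
$$g_i\ge|x_i-x_-|\,\big(c|x_i-x_+|-Ch\big).$$
The right side is negative at no more than $C$ points, and there it is at least $-CNh^2$. At the vacancy, we also have $g_i\ge-CNh^2$, by applying (8) to the move of $x_-$ into it. This proves the bound on $\Gamma$.

Let $\rho_i$ be the distance from $x_i$ to $\{x_-,x_+\}$. With at most $C$ exceptions, $g_i\ge c\rho_i\max(\rho_i,Nh)$. For the other points, $g_i\le v$ implies $\rho_i\le C\min(v/(Nh),\sqrt v)$. This gives the counting bound. ∎

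### Proof of Theorem 2

**(a)** Let $s=\lfloor c_1N\min(z,\sqrt z)\rfloor$ for a small constant $c_1$. Note that $\log(1+z)\le\min(z,\sqrt z)$. If $s<16$, then $(1+z)^N\le C$ and the assertion is trivial. We thus assume that $s\ge16$.

Take an interior block of $d^*$, with ends $x_-,x_+$ and $\nu\ge cN$ trials. Put
$$r=\min(\lfloor s/16\rfloor,\lfloor\nu/4\rfloor),\qquad Q=\lfloor s/r\rfloor\ge16.$$
Consider the pairs of grid points $\{x_-+jh,\ x_+-jh\}$. By Lemma 4, at least $r$ of the pairs with $0\le j\le r$ are fully occupied. Remove the trials from $r$ such pairs.

The pairs with $-rQ\le j\le-1$ lie in the cell, because $sh\le Cc_1$, and they are vacant. Divide them into $r$ groups of $Q$ pairs, and occupy one pair from each group. This assigns a design to each word in $\{1,\dots,Q\}^r$.

For $|j|\le s$, the derivative of $A(x_-+jh)+A(x_+-jh)$ with respect to $j$ has norm at most $C(N+s)h^2$. Hence each of these designs satisfies
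$$\|M(a)-M^*\|\le Crs(N+s)h^2\le Cc_1\varepsilon r.$$
By (7), at least $2^{-r}Q^{r/2}\ge Q^{r/4}$ words pairwise differ in at least $r/2$ positions. Their designs differ in at least $2r$ coordinates. For small $c_1$, Lemma 2 gives $T\ge Q^{r/4}$.

If $r=\lfloor s/16\rfloor$, then $r\ge cN\log(1+z)$. Otherwise, $r\ge cN$ and $Q\ge\max\{16,\,c\min(z,\sqrt z)\}$, so $\log Q\ge c\log(1+z)$. In both cases, (a) follows.

**(b) and (c)** We construct a tree with no solution of (5) in any leaf region, assuming that $\theta=C\varepsilon=o(1)$. By Lemma 3, this proves (b) for all $\varepsilon$ below some constant. For larger $\varepsilon$, (b) follows from $T\le(eN^{-1}n)^N$. The case $\theta=0$ of the construction proves (c).

First, branch on the counts until they are fixed integers. This gives at most $(N+1)^{q-1}$ nodes. A node that contains no solution of (5) becomes a leaf.

In any other node, a solution of (5) is near-optimal, so the counts satisfy $\nu_l/N\to\omega_l$. The best design $b$ in the node is therefore near-optimal, and Lemma 4 applies to it.

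Put $y_i=|d_i-b_i|$, which is an affine function of $d$ with integer coefficients. The counts are fixed and $\Phi(b)\ge\Phi^*$, so (2) shows that each solution of (5) in the node satisfies
$$\sum_ig_iy_i<\theta\sum_iy_i(1-y_i). \tag{9}$$

Let $S=\{i:g_i\le\theta+\Gamma\}$. Branch on the variables in $S$, skipping those already constant on the current region. The regions are nonempty faces of an integral polytope, so each resulting node corresponds to a different restriction of a design to $S$.

Finally, branch on $\sum_{i\notin S}y_i\le0$ or $\sum_{i\notin S}y_i\ge1$. The first region contains only integer points, and no design satisfies (5). In the second region,
$$\sum_ig_iy_i-\theta\sum_iy_i(1-y_i)\ge-\Gamma+\sum_{i\notin S}(g_i-\theta)y_i\ge0,$$
which contradicts (9).

It remains to count the leaves. Let $s_l$ be the number of points of $S$ in cell $l$. A design occupies at most $\nu_l$ of them, and hence the number of leaves is at most
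$$2(N+1)^{q-1}\max\ \prod_{l=1}^q\min\Big\{2^{s_l},\ \big[e(1+s_l/\nu_l)\big]^{\nu_l}\Big\}. \tag{10}$$
The maximum is over the count vectors that required further branching, and it is taken to be one if there are none.

Since $\theta+\Gamma\le C(\varepsilon+N/n^2)$, Lemma 4 gives
$$s_l\le C+CN\min(z,\sqrt z),\qquad\text{and}\qquad s_l\le C+C\varepsilon n\ \text{ in endpoint cells}. \tag{11}$$
Use the first term of the minimum in (10) if $z\le1$. If $z>1$, use the second term together with $\nu_l\ge cN$. This gives (b). For $\theta=0$, all $s_l$ are bounded, which gives (c). ∎

### Proof of Theorem 3

Since $\log_+(\varepsilon n/N)\le\log\sqrt z$ for $z\ge1$, the quantity $\Lambda$ is of order $N\log z$. Terms of order $N$ are therefore negligible.

*Upper bound.* By passing to subsequences, we may assume that $\varepsilon$ either tends to zero or is bounded away from zero. In the first case, use (10), (11) and $\nu_l/N\to\omega_l$. In the second, $\Lambda\sim N\log(n/N)$, and $T\le\binom nN$ suffices.

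*Lower bound.* Fix $\gamma\in(0,1)$ and a small constant $c_2$. We modify $d^*$ independently in each cell.

In an interior cell, let $s=\lfloor c_2n\sqrt{\gamma\varepsilon}\rfloor$, so that $s/N\to\infty$. Choose any $\nu_l$ of the $s$ consecutive grid points starting at $x_-$. Translate the chosen set along the grid so that the sum of its points falls short of the corresponding sum for $d^*$ by between $0$ and $\nu_l-1$ steps. Then move its rightmost point to the right by this deficit.

The resulting set lies within $3sh$ of $x_-$, and hence within the cell. It has the same size and the same sum as the block of $d^*$. By Taylor's formula, it changes the information matrix by at most $CN(sh)^2\le Cc_2\gamma\varepsilon N$.

The initial set can be recovered from the result and the initial sum, which takes at most $Ns$ values. We therefore obtain at least $(s/\nu_l)^{\nu_l}/(Ns)$ different sets.

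In an endpoint cell, let $s'=\lfloor c_2\gamma\varepsilon n\rfloor$. If $s'\ge\nu_l$, choose any $\nu_l$ of the $s'$ points nearest to the endpoint. Otherwise, leave the cell unchanged. This gives at least $\max\{1,(s'/\nu_l)^{\nu_l}\}$ choices, each changing the information matrix by at most $Cc_2\gamma\varepsilon N$.

For small $c_2$, we have constructed at least $\exp((1-o(1))\Lambda)$ designs with $\|M(a)-M^*\|\le c_0\varepsilon\gamma N$. Together they use at most $CN\sqrt z$ grid points. Thus at most $(C\sqrt z/\gamma)^{\gamma N}$ of them differ from any given one in at most $\gamma N$ coordinates. Greedy selection and Lemma 2 give
$$\log T\ge(1-C\gamma-o(1))\Lambda.$$
Since $\gamma$ was arbitrary, the result follows. ∎

### Proof of Theorem 4

Let $E=\Sigma^*-M(w)^{-1}$, and apply (2) with $b=w$ and $u=d^*$. The linear term is nonnegative by the optimality of $w$, and the remainder equals $N^2\operatorname{tr}(GEM^*E)$. Hence
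$$\operatorname{tr}(GEM^*E)\le\Phi^*-\Phi(w)\le\alpha(1-\mathrm{eff}).$$
The inequality $\operatorname{tr}(G\Sigma^*)\le\alpha$ implies $M^*\succeq G/\alpha$. Therefore
$$\|G^{1/2}EG^{1/2}\|^2\le\alpha^2(1-\mathrm{eff}).$$
Now (6) follows from $E_{jk}=(G^{-1/2}e_j)'(G^{1/2}EG^{1/2})(G^{-1/2}e_k)$.

By strict convexity of the criterion in $M$, the minimizers form the polytope $\{d\in W:M(d)=M(w)\}$. A vertex has at most $m(m+1)/2+1$ fractional coordinates. Rounding them to a design $d_0$ changes the information matrix by at most $C$. Since $\Phi(w)\le C/N$ and $N\ge C$, both $M(w)$ and $M(d_0)$ dominate $cNI$.

The optimality of $w$ implies that $\psi_w$ has the same value at all fractional coordinates. Thus the linear term in (2) vanishes for $u=d_0$, and $\alpha-\Phi(w)\le C/N^3$. As $\alpha\le C/N$, the right side of (6) is at most $C\sqrt{\alpha(\alpha-\Phi(w))}\le C/N^2$. The width is therefore at most $C/N$. ∎
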